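# Quadratic Variation Determines the Limiting Power of Functional Adaptive Shrinkage for Sparse, Continuously Observed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional adaptive shrinkage (FASH) tests many effect functions against a polynomial baseline using a mixture of integrated Wiener process priors. We determine how far its power can be improved. We consider $J$ independent curves observed in white noise, with a polynomially small non-null fraction $\varepsilon\gg1/J$. Non-null effects have size $\sqrt{2\log(1/\varepsilon)}+b$, and their shapes $f$ are drawn from a fixed distribution and have a quadratic variation $v(f)$. Among rules making of order $J\varepsilon$ discoveries, the best limiting power of FASH of order $p$ is $\mathbb E\,\Phi(b-\kappa_p\sqrt{v(f)})$, with explicit constants $\kappa_1=1/2,\ \kappa_2=\sqrt6/4,\ldots$. The bound covers all fitted weights and thresholds on any grid of $o(\sqrt{\log J})$ scales bounded away from zero. The Bayes factor adjustment attains it with a fine grid and a floor on the weights. Letting the prior scale vary over time reduces the loss to at most half the integrated volatility of $f$, to which jumps contribute nothing. No method does better when the shapes are normalized semimartingales whose drift, jumps and volatility are independent of the driving Brownian motion. In particular, first-order FASH is optimal for smooth and for Brownian effects, but loses exactly one standard error on a midpoint step.

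## 1 Introduction

Studies of dynamic expression quantitative trait loci (eQTLs) search many noisy curves for the few that depart from a baseline, such as a constant or a straight line. The departures have unknown shapes, which may differ between curves. Zhang, Carbonetto and Stephens (2026) proposed functional adaptive shrinkage (FASH) for this task. FASH fits a scale mixture of Gaussian process priors, adjusts the null proportion using Bayes factors (BFs), and reports local false discovery rates (lfdrs). Its authors prove that the adjustment is conservative. They study power empirically, and emphasize abrupt changes that parametric tests miss.

In this work we find the exact price of this flexibility, and how much of it can be avoided. Our benchmark is the sharp multiple testing boundary for scalar effects of Abraham, Castillo and Roquain (2024). If a small fraction $\varepsilon$ of effects have size $\sqrt{2\log(1/\varepsilon)}+b$, the best limiting power is $\Phi(b)$. We study curves at this boundary, observed continuously in white noise, with unit-norm shapes $f$ drawn from a fixed distribution. Under the sparsity and grid conditions of Section 3, the best limiting power of FASH of order $p$ is $\mathbb E\,\Phi(b-\Delta_p(f))$, where

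$$
\Delta_p(f)=\kappa_p\sqrt{v(f)},\qquad \kappa_p=\frac{\sqrt{2p-1}}{2p\sin(\pi/2p)},\tag{1}
$$

and $v(f)$ is the quadratic variation of $f$. Better weights, a less conservative null proportion, or an exactly calibrated threshold cannot reduce this loss.

A different prior can reduce it. If the scale of the prior varies over time, the loss is at most

$$
\Delta_*(f)=\frac12\int_0^1\sqrt{q_f(t)}\,dt,\tag{2}
$$

where $q_f$ is the density of the absolutely continuous part of the quadratic variation. For a class of semimartingale shapes we prove a matching bound for every method, including those that know the distribution of shapes.

Sparse functional signals have been studied over Sobolev-type classes, for detection by Gayraud and Ingster (2012) and for selection by Ingster and Stepanova (2014). Those results concern leading-order, worst-case boundaries, whereas (1) and (2) are additive terms that depend on the shape. Gaussian priors are also known to estimate spatially inhomogeneous functions at suboptimal rates (Agapiou and Wang, 2024). To our knowledge, neither testing constant has appeared before.

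Several ingredients come from earlier work. The BF-based adjustment, without its buffer, is essentially the EBF procedure of Wen (2017). Spline priors with time-varying scales were developed by Yue et al. (2014), among others. The balance between an approximation error and a log determinant is familiar from Gaussian process theory (Seeger, Kakade and Foster, 2008). The integral in (2) also governs the $L^2$ coding complexity of diffusions (Dereich, 2008).

### 1.1 Organization of Paper

Section 2 gives an example. Section 3 defines the model and states the results, and Section 4 discusses their scope. Appendix A contains the spectral calculations, and Appendix B the remaining proofs.

## 2 A Motivating Example

Consider testing whether each effect is constant, so that $p=1$ and the FASH components are Brownian motions. Take $b=0.84$, which gives limiting power 0.80 when the shape is known. Our theorems give the following limits.

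| Shape of the non-null effects | $\Delta_1$ | Best FASH rule | Best of all methods |
|---|---|---|---|
| Continuous, of bounded variation | 0 | 0.80 | 0.80 |
| Step at $t=1/2$ | 1 | 0.44 | 0.80 |
| Interior pulse of width $1/8$ | 2.14 | 0.10 | 0.80 |

A step at $t$ has $\Delta_1=\{4t(1-t)\}^{-1/2}$, and a pulse of width $w$ has $\Delta_1=\{2w(1-w)\}^{-1/2}$. Taking $b$ large and then $w$ small makes the power of FASH arbitrarily close to zero while the optimal power is arbitrarily close to one. The last column is attained by a single procedure that is not told the shape.

The loss comes from a compromise in choosing the prior scale $\sigma$. For an effect of size $r$, smoothing over the jumps lowers the log BF by about $r^2v/(4\sigma)$. Allowing roughness over the whole interval lowers it by about $\sigma/4$. The smallest total is $r\sqrt v/2$, and the standard deviation of the log BF is about $r$.

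## 3 The Power of Functional Adaptive Shrinkage

### 3.1 Notation

Norms and inner products are those of $L^2[0,1]$, and $\Phi$ is the standard normal distribution function. Fix an integer $p\ge1$. Let $S_0$ be the polynomials of degree less than $p$, let $\mathcal H=S_0^\perp$, and let $P$ be the projection onto $\mathcal H$. We write $Z$ for standard white noise on $\mathcal H$. Unless stated otherwise, limits are taken as $J\to\infty$. The positive constants $c,C$ may change from line to line.

### 3.2 Problem Setup

We observe $J$ independent units,

$$
dY_j(t)=\beta_j(t)\,dt+dW_j(t),\qquad 0\le t\le1,
$$

where the $W_j$ are standard Brownian motions. This is the usual idealization of a dense, regular design. Each unit is non-null with probability $\varepsilon$. We assume that $J\varepsilon\to\infty$ and that $\varepsilon\le J^{-c_0}$ for some $c_0>0$. Fix $b\in\mathbb R$ and put

$$
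a=\sqrt{2\log(1/\varepsilon)}\asymp\sqrt{\log J},\qquad r=a+b.
$$

Null units have $P\beta_j=0$. Non-null units have $P\beta_j=rf_j$, where the shapes $f_j$ are drawn independently from a fixed distribution $\Pi$ on the unit sphere of $\mathcal H$. The components of the $\beta_j$ in $S_0$ are arbitrary and nonrandom. The relevant data are therefore $X_j=P\beta_j+Z_j$.

We assume that $\Pi$-almost every $f$ is right-continuous with left limits and has a *quadratic variation measure*. This is a finite measure $\mu_f$ on $(0,1)$ such that

$$
\lim_{h\downarrow0}\frac1h\int_0^{1-h}\chi(t)\{f(t+h)-f(t)\}^2\,dt=\int\chi\,d\mu_f
\quad\text{for all }\chi\in C[0,1].\tag{3}
$$

The definition is a pathwise version of that of Russo and Vallois (1995). In (1) and (2), $v(f)$ is the total mass of $\mu_f$ and $q_f$ is the density of its absolutely continuous part.

The power of a procedure, $\mathrm{Pow}$, is its expected number of true discoveries divided by $J\varepsilon$. Adapting a term of Abraham et al. (2024), we call a procedure *sparsity preserving* if its total number $N$ of discoveries is $O_P(J\varepsilon)$. This holds, for example, if its false discovery proportion is below a fixed number less than one with probability tending to one.

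### 3.3 Bayes Factors and the BF-based Adjustment

Let $\Lambda$ be a trace-class covariance operator on $\mathcal H$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We use coordinates in its eigenbasis and put $\rho_i=\lambda_i/(1+\lambda_i)$. With a common diffuse prior on $S_0$, the BF for the prior $N(0,\Lambda)$ is given by

$$
2\log B_\Lambda(x)=\sum_i\{\rho_ix_i^2-\log(1+\lambda_i)\}.
$$

Define the increasing function $\psi(\lambda)=\log(1+\lambda)-\lambda/(1+\lambda)$ and the penalty

$$
\mathrm{pen}(\theta,\Lambda)=\tfrac12\langle\theta,(I+\Lambda)^{-1}\theta\rangle+\tfrac12\sum_i\psi(\lambda_i).
$$

**Lemma 1 (BF expansion).** For $\theta\in\mathcal H$,

$$
\log B_\Lambda(\theta+Z)=\tfrac12\|\theta\|^2+\langle\theta,Z\rangle-\mathrm{pen}(\theta,\Lambda)+\zeta,
$$

where $\mathbb E\zeta=0$ and $\operatorname{Var}\zeta\le2\,\mathrm{pen}(\theta,\Lambda)$.

*Proof.* Expanding the square gives $\zeta=-\sum(1-\rho_i)\theta_iZ_i+\frac12\sum\rho_i(Z_i^2-1)$. Its variance is $\sum(1-\rho_i)^2\theta_i^2+\frac12\sum\rho_i^2$. Finally, $\psi(\lambda_i)=-\log(1-\rho_i)-\rho_i\ge\rho_i^2/2$. ∎

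Given nonrandom components $\Lambda_1,\ldots,\Lambda_K$, write $B_k=B_{\Lambda_k}$ and

$$
\mathrm{BF}_j=\sum_{k=1}^Kw_kB_k(X_j).
$$

The probability vector $w$ may depend on all the data. We say that it *has a floor* if $\min_kw_k\ge w_0/K$ for a fixed $w_0>0$. Mixing the maximum-likelihood weights with a fixed small proportion of uniform weights achieves this.

Fix a buffer $\eta>0$ and a level $\alpha\in(0,1)$. Let $\hat n$ be the least $n$ for which the $n$ smallest BFs have mean at least $1+\eta$, with $\hat n=J$ if there is none. Put $\hat\pi_0=\hat n/J$. In the absence of ties, this is Algorithm 1 of Zhang et al. (2026) with all cutoffs allowed. The *adjusted rule* discovers unit $j$ if

$$
\mathrm{lfdr}(j)=\frac{\hat\pi_0}{\hat\pi_0+(1-\hat\pi_0)\mathrm{BF}_j}\le\alpha.
$$

**Proposition 1 (Power of the adjusted rule).** Assume $K=o(a)$.

(a) For any weights, the adjusted rule makes $o_P(J\varepsilon)$ false discoveries. In particular, it is sparsity preserving.

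(b) Suppose the weights have a floor and, for $\Pi$-almost every $f$,
$$
\limsup\ \min_k\mathrm{pen}(rf,\Lambda_k)/a\le\Delta(f)<\infty.
$$
Then the false discovery rate (FDR) of the adjusted rule tends to zero, and $\liminf\mathrm{Pow}\ge\mathbb E_\Pi\Phi(b-\Delta(f))$.

### 3.4 The Exact Power of FASH

The FASH components for $L=D^p$ are integrated Wiener processes with scales $\sigma_1,\ldots,\sigma_K$. A *FASH rule* uses these components and ranks units by $\mathrm{BF}_j$: whenever it discovers a unit, it discovers all units with a larger BF. This includes lfdr and cumulative FDR thresholding with any estimate of the null proportion.

The *fine grid* consists of scales from $1$ to $(\log J)^p$ whose logarithms are spaced by $1/\log\log J$. It has $K_0=O((\log\log J)^2)$ points.

**Theorem 1 (Quadratic variation determines the power of FASH).** Assume the setup of Section 3.2.

(a) Take any nonrandom grids with $K=o(a)$ whose scales are bounded away from zero uniformly in $J$. Every sparsity-preserving FASH rule satisfies
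$$
\limsup\mathrm{Pow}\le\mathbb E_\Pi\Phi(b-\Delta_p(f)).
$$

(b) With the fine grid and any weights that have a floor, the adjusted rule has $\mathrm{FDR}\to0$ and
$$
\mathrm{Pow}\to\mathbb E_\Pi\Phi(b-\Delta_p(f)).
$$

By Proposition 1(a), part (a) applies to the adjusted rule with a fixed grid and unmodified maximum-likelihood weights. It also applies to the cumulative FDR version of that rule. Indeed, if the discoveries have mean lfdr at most $\alpha$, a fixed fraction of them have lfdr at most $(1+\alpha)/2$.

### 3.5 Local Scales and the Optimal Power

Divide $[0,1]$ into $2^n$ equal cells. Assign to each cell $A$ a scale $M_A=\sigma^{1/p}$, with $\sigma$ chosen from the fine grid. Independently on each cell, take $M_A$ times a Brownian motion, subtract its average over the cell, and add an independent $N(0,\log J/|A|)$ constant. Projecting the resulting function by $P$ defines a Gaussian prior on $\mathcal H$.

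The *local family* contains these priors for all assignments and all $0\le n\le n_J$. Here $n_J$ is the largest $n\ge0$ with $K_0^{2^n}\le(\log J)^{1/4}$, or zero if there is none. Thus $n_J\to\infty$, and the family has $o(a)$ members. It does not depend on $\varepsilon$, $b$ or $\Pi$.

**Theorem 2 (Local scales remove the cost of jumps).** Assume the setup of Section 3.2. With the local family and any weights that have a floor, the adjusted rule has $\mathrm{FDR}\to0$ and
$$
\liminf\mathrm{Pow}\ge\mathbb E_\Pi\Phi(b-\Delta_*(f)).
$$

For the matching bound, consider shapes of the form

$$
f=\frac{Pg}{\|Pg\|},\qquad g(t)=g_0(t)+\int_0^t\tau(u)\,dW(u).\tag{4}
$$

Here $g_0$ has bounded variation, is right-continuous, and is continuous at $1$. The volatility $\tau\ge0$ is bounded and Riemann integrable, and may vanish. The pair $(g_0,\tau)$ may have any distribution that is independent of the Brownian motion $W$, provided $Pg\ne0$ almost surely. Appendix A verifies (3) for these shapes and shows that

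$$
v(f)=\frac{\int_0^1\tau^2+\sum_t\{g_0(t)-g_0(t-)\}^2}{\|Pg\|^2},\qquad
\Delta_*(f)=\frac{\int_0^1\tau}{2\|Pg\|}.\tag{5}
$$

**Theorem 3 (No method does better).** Assume the setup of Section 3.2 with shapes given by (4). Every sparsity-preserving procedure, even one that knows $\varepsilon$, $b$ and $\Pi$, satisfies
$$
\limsup\mathrm{Pow}\le\mathbb E_\Pi\Phi(b-\Delta_*(f)).
$$

The Cauchy–Schwarz inequality gives $\Delta_*\le\sqrt v/2$, with equality exactly when $\mu_f$ is a multiple of Lebesgue measure. Also $\kappa_p\ge\sqrt3/\pi>1/2$ for $p\ge2$. For shapes (4), the three theorems therefore say exactly when the FASH rules of Theorem 1 can attain the optimal limiting power:

- For $p=1$, they can if and only if almost every shape has constant volatility and no jumps.
- For $p\ge2$, they can if and only if almost every shape has zero quadratic variation.

## 4 Discussion

These results support FASH for smooth effects. For continuous shapes of bounded variation, the rule of Theorem 1(b) has the same limiting power as a test that knows the shape. The conservative adjustment also costs nothing in this limit. The avoidable loss comes from the prior family, and it is positive for every effect with a jump.

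The scope of the results has several limits. The model has independent units and continuous, homogeneous observation, and the large parameter is $\sqrt{\log J}$. The numbers in Section 2 are therefore not predictions for a study with sixteen time points, and the local family is tuned for the asymptotic proof. The losses are additive, so they matter for effects near the discovery threshold. Finally, we prove attainment only for weights with a floor, and we do not claim it for unmodified maximum-likelihood weights.

## Appendix A: Spectral Calculations

We use the ridge regression identity: if $\Lambda=FF^*$, then

$$
\langle f,(I+\Lambda)^{-1}f\rangle=\min_u\{\|f-Fu\|^2+\|u\|^2\}.\tag{6}
$$

Let $\Lambda(M)$ be the covariance on $\mathcal H$ of the FASH component with $\sigma=M^p$, and let $\lambda_i$ be its eigenvalues. Put

$$
E_f(M)=\langle f,(I+\Lambda(M))^{-1}f\rangle,\qquad T(M)=\sum_i\psi(\lambda_i),
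$$

$$
c_p=\frac1\pi\int_0^\infty\frac{d\omega}{1+\omega^{2p}}=\frac1{2p\sin(\pi/2p)}.
$$

**Lemma 2 (The two parts of the penalty).** Let $f\in\mathcal H$ be a shape as in Section 3.2. Then $\lambda_i/M^{2p}$, which does not depend on $M$, is asymptotic to $(\pi i)^{-2p}$ as $i\to\infty$. As $M\to\infty$,

$$
T(M)/M\to(2p-1)c_p,\qquad ME_f(M)\to c_pv(f).
$$

*Proof.* Let $H^p$ be the Sobolev space of order $p$ on $[0,1]$. By (6),

$$
E_f(M)=\min_{g\in H^p}\{\|f-g\|^2+M^{-2p}\|g^{(p)}\|^2\}.\tag{7}
$$

*Eigenvalues.* The numbers $M^{2p}/\lambda_i$ are the nonzero eigenvalues of the form $\|g^{(p)}\|^2$ on $H^p$. Let $H^p_c$ consist of the cosine series with $\sum(\pi i)^{2p}g_i^2<\infty$. This subspace of $H^p$ has finite codimension, since it contains all functions whose derivatives of order less than $p$ vanish at both endpoints. On $H^p_c$ the form has eigenvalues $(\pi i)^{2p}$. The min–max principle gives the first claim.

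Comparing sums with integrals then gives, for nondecreasing $G$ with $0\le G(\lambda)\le\log(1+\lambda)$,

$$
\frac1M\sum_iG(\lambda_i)\to\frac1\pi\int_0^\infty G(\omega^{-2p})\,d\omega.\tag{8}
$$

The limit is $c_p$ for $G(\lambda)=\lambda/(1+\lambda)$. Integration by parts gives $2pc_p$ for $G(\lambda)=\log(1+\lambda)$. This proves the claim for $T$.

*A cosine formula.* On an interval $A$, let $f_i$ be the orthonormal cosine coefficients of $f$, with frequencies $\omega_i=\pi i/|A|$. Parseval's identity for the even periodic extension gives, as $h\downarrow0$,

$$
D_A(h):=2\sum_if_i^2(1-\cos\omega_ih)=\int_{t,\,t+h\in A}\{f(t+h)-f(t)\}^2dt+o(h).
$$

The remainder is $o(h)$ because $f$ has one-sided limits at the endpoints. By (3), $D_A(h)/h$ is bounded on $(0,\infty)$.

Write $(1+\omega^{2p})^{-1}=\int_{\mathbb R}k_p(h)\cos(\omega h)\,dh$. The kernel $k_p$ decays exponentially and has integral one, so

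$$
\sum_if_i^2\frac{\omega_i^{2p}}{M^{2p}+\omega_i^{2p}}=\frac12\int_{\mathbb R}k_p(h)D_A(|h|/M)\,dh.\tag{9}
$$

Since $|h|=\frac2\pi\int_0^\infty\omega^{-2}(1-\cos\omega h)\,d\omega$, we have

$$
\frac12\int|h|k_p(h)\,dh=\frac1\pi\int_0^\infty\frac{\omega^{2p-2}}{1+\omega^{2p}}\,d\omega=c_p.
$$

For $A=[0,1]$, denote (9) by $\widetilde E_f(M)$. Dominated convergence gives $M\widetilde E_f(M)\to c_pv(f)$.

*Boundary conditions.* The quantity $\widetilde E_f$ is the minimum (7) restricted to $H^p_c$, so $E_f\le\widetilde E_f$.

Conversely, let $g$ attain (7). Then $\|g\|\le2$ and $\|g^{(p)}\|\le M^p$, so Sobolev interpolation gives $\|g^{(l)}\|=O(M^l)$ for $l<p$. Take a smooth $\chi$ with $0\le\chi\le1$ and compact support in $(0,1)$. Then $\chi g\in H^p_c$, and Leibniz's rule gives

$$
\widetilde E_{\chi f}(M)^{1/2}\le E_f(M)^{1/2}+O(1/M).
$$

The function $\chi f$ has quadratic variation $\int\chi^2d\mu_f$. Hence $\liminf ME_f(M)\ge c_p\int\chi^2d\mu_f$. Let $\chi$ increase to one on $(0,1)$. ∎

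In particular, if $M/a\to m\in(0,\infty)$, then

$$
\frac{\mathrm{pen}(rf,\Lambda(M))}{a}=\frac{r^2E_f(M)+T(M)}{2a}\to\frac{c_p}2\left\{\frac{v(f)}m+(2p-1)m\right\}.\tag{10}
$$

The infimum of this limit over $m$ is $\Delta_p(f)$.

### Verification of (5)

Condition on $(g_0,\tau)$. For the stochastic integral in (4), the expression under the limit in (3) has mean tending to $\int\chi\tau^2$. Its variance is $O(h)$, because disjoint increments are independent. It therefore converges almost surely along $h=n^{-2}$, simultaneously for a countable dense set of $\chi$, and hence for all $\chi$. The paths are Hölder continuous of order $2/5$. Replacing $h$ by the nearest $n^{-2}$ changes each increment by $O(h^{3/5})=o(h^{1/2})$, so the full limit exists.

The function $g_0$ satisfies $\int|g_0(t+h)-g_0(t)|\,dt=O(h)$. Its cross term with any continuous function therefore vanishes in (3). Splitting off finitely many of its largest jumps, and applying the same bound to the remainder, shows that $g_0$ contributes exactly its squared jumps. Subtracting a polynomial does not change (3). This proves (5).

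## Appendix B: Proofs of the Main Results

### Proof of Proposition 1

We use Theorem 1.4 of Gozlan et al. (2017): if $G$ is convex on $\mathbb R^d$, $Z$ is standard normal and $\mathbb Ee^{G(Z)}=1$, then $\Pr\{G(Z)\ge u\}\le1-\Phi(\sqrt{2u})$ for $u\ge0$. Apply it to the log BF of the first $d$ coordinates and let $d\to\infty$. This gives

$$
\Pr\{B_k(Z)>t\}\le\frac1{t\sqrt{\log t}},\qquad t>1.\tag{11}
$$

(a) With probability tending to one, the number $n$ of null units is at least $J(1-2\varepsilon)$. Condition on the labels. Since $\mathbb EB_k(Z)=1$, the probability that the null average of $B_k$ is at least $1+\eta$ is at most

$$
n\Pr\{B_k(Z)>n\}+\frac{\mathbb E\min\{B_k(Z),n\}^2}{n\eta^2}=O\big((\log J)^{-1/2}\big),
$$

by (11). As $K=o(a)$, all $K$ null averages are below $1+\eta$ with probability tending to one. The null average of $\mathrm{BF}_j$ is then below $1+\eta$ for every $w$.

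On this event $\hat n\ge n$, so $1-\hat\pi_0\le2\varepsilon$. Every discovery then has $\max_kB_k(X_j)>c/\varepsilon$. By (11), the expected number of null units with this property is $O(KJ\varepsilon/a)=o(J\varepsilon)$.

(b) Fix $\delta>0$. Call a unit *strong* if it is non-null and $(w_0/K)\max_kB_k(X_j)\ge e^{\delta a}/\varepsilon$. For fixed $f$, apply Lemma 1 to the component with the smallest penalty:

$$
\max_k\log B_k(rf+Z)\ge\log(1/\varepsilon)+a\{b+\langle f,Z\rangle-\Delta(f)-o_P(1)\}.
$$

Put $\Psi=\mathbb E_\Pi\Phi(b-\Delta(f)-\delta)>0$. The number $N_s$ of strong units is binomial, and Fatou's lemma gives $N_s\ge(\Psi-o_P(1))J\varepsilon$.

Let $l=\lceil(1+\eta)J\varepsilon e^{-\delta a}\rceil=o(J\varepsilon)$. Among the $J-N_s+l$ smallest BFs, at least $l$ are at least $e^{\delta a}/\varepsilon$. Their mean is therefore at least $1+\eta$. Thus, with probability tending to one,

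$$
1-\hat\pi_0\ge(N_s-l)/J\ge\Psi\varepsilon/2,
$$

and every strong unit is discovered. With (a), this gives $\mathrm{FDR}\to0$ and $\liminf\mathrm{Pow}\ge\Psi$. Let $\delta\downarrow0$. ∎

### Reduction to a single unit

Consider a sparsity-preserving procedure and fix $R>0$. Define

$$
\phi(x)=\frac1J\sum_j\Pr\{j\text{ is discovered},\ N\le RJ\varepsilon\mid X_j=x\}.
$$

Counting discoveries gives $(1-\varepsilon)\mathbb E\phi(Z)\le R\varepsilon$. The Cauchy–Schwarz inequality, applied to the binomial number of non-null units, gives

$$
\mathrm{Pow}\le\mathbb E_\Pi\mathbb E\,\phi(rf+Z)+(1+o(1))\Pr(N>RJ\varepsilon)^{1/2}.
$$

The limit superior of the last term tends to zero as $R\to\infty$. For Theorems 1(a) and 3, it therefore suffices to bound the first term for each fixed $R$.

If $X$ has density $B$ with respect to the law of $Z$, then for $\delta>0$ and large $J$,

$$
\mathbb E\big[\phi(X)\mathbf 1\{\log B(X)\le a^2/2-\delta a\}\big]\le\varepsilon^{-1}e^{-\delta a}\,\mathbb E\phi(Z)\le2Re^{-\delta a}.\tag{12}
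$$

### A lower bound on null tails

To cover arbitrary thresholds, we need to show that at every scale many null units outrank a non-null unit that falls below the claimed boundary. For fixed $f$, abbreviate $\mathrm{pen}(M)=\mathrm{pen}(rf,\Lambda(M))$ and put

$$
S_M(Z)=\sum_i\rho_i(Z_i^2-1)=2\log B_{\Lambda(M)}(Z)+T(M).
$$

**Lemma 3 (Null tails at all scales).** Fix a shape with $v(f)>0$, a number $z<\Delta_p(f)-b$, a number $M_0>0$, and a positive sequence $\gamma\to0$. Let

$$
Q(M)=r^2\{1-E_f(M)\}+2rz+\gamma\big\{a+\sqrt{a\,\mathrm{pen}(M)}\big\}.
$$

There is $c>0$ such that, for all large $J$ and all $M\ge M_0$,

$$
\Pr\{S_M(Z)>Q(M)\}\ge\varepsilon e^{ca}.
$$

*Proof.* Let $u_i\in[0,U]$, $i\ge2$, be summable, with $U$ fixed. Put

$$
G=\sum_{i\ge2}\rho_iu_i,\qquad D=\frac12\sum_{i\ge2}\{u_i-\log(1+u_i)\}.
$$

Change the variance of $Z_i$ to $1+u_i$ for $i\ge2$. Under the new law, $S'=\sum_{i\ge2}\rho_i(Z_i^2-1)$ has mean $G$ and, by (8), variance $O(M)$. The log likelihood ratio has mean $D$ and variance $\frac12\sum u_i^2\le CD$. Two applications of Chebyshev's inequality give, under the original law,

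$$
\Pr\{S'\ge G-C\sqrt M\}\ge\tfrac12e^{-D-C\sqrt D}.
$$

Let $y=(Q(M)-G+C\sqrt M)_+$, and intersect this event with the independent event $\rho_1(Z_1^2-1)>y$. Since $\rho_1$ is bounded away from zero, the normal tail bound gives

$$
\ell:=-\log\Pr\{S_M(Z)>Q(M)\}\le\frac y{2\rho_1}+D+C\{\sqrt D+\log(2+y)\}.\tag{13}
$$

By passing to subsequences, it suffices to prove $\liminf(a^2/2-\ell)/a>0$ whenever $M\ge M_0$ and $M/a\to m\in[0,\infty]$.

*Case $m=0$.* Take $u_i=0$. Eigenfunctions of $\Lambda(M)$ lie in $H^p$ and have zero quadratic variation, so $f$ is not one of them. Hence $1-E_f(M)=\sum\rho_if_i^2<\rho_1$. The function $M\{\rho_1-1+E_f(M)\}$ is thus positive and continuous, and it tends to $c_pv(f)>0$. It follows that

$$
\{1-E_f(M)\}/\rho_1\le1-c/M\qquad(M\ge M_0).
$$

Also $\mathrm{pen}(M)=O(a^2/M)$ and $a=o(a^2/M)$. Now (13) gives $\ell\le a^2/2-(c/2-o(1))a^2/M$, which suffices.

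*Case $0<m<\infty$.* Take $u_i=\lambda_i\mathbf 1\{\lambda_i\le U\}$. Given $\delta>0$, (8) allows us to choose $U$ so that, for large $J$,

$$
G/2-D=\tfrac12\sum_{\lambda_i\le U}\psi(\lambda_i)\ge(1-\delta)T(M)/2.
$$

Here $G$, $D$ and $\mathrm{pen}(M)$ are $O(a)$, and $1/\rho_1=1+O(a^{-2})$. By (13) and (10),

$$
\ell\le r^2/2+rz-(1-\delta)\mathrm{pen}(M)+o(a)\le a^2/2+a\{b+z-(1-\delta)\Delta_p(f)+o(1)\}.
$$

For small $\delta$, the expression in braces has a negative limit.

*Case $m=\infty$.* Let $n=\lfloor M/4\rfloor$ and $u=\min(1,a/\sqrt M)$. Take $u_i=u$ for $2\le i\le n+1$, and zero otherwise. By Lemma 2 these indices have $\rho_i\ge1/2$ for large $J$, so $G\ge nu/2$. On $[0,1]$ we have $u-\log(1+u)\le\min(0.32u,u^2/2)$, so

$$
D\le\min(0.16\,nu,\ a^2/16).
$$

Moreover $\mathrm{pen}(M)=O(M)$ and $nu\asymp\min(M,a\sqrt M)\gg a+\sqrt{aM}$. Thus $y\le(a^2-0.49\,nu)_+$ for large $J$. Since $1/\rho_1=1+o(a^{-2})$, (13) gives

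$$
\ell\le\max\{a^2/16+O(a),\ a^2/2-0.08\,nu\}.
$$

This suffices because $nu\gg a$. ∎

### Proof of Theorem 1

(a) Fix $f$ and write $\xi=\langle f,Z\rangle\sim N(0,1)$. By the reduction and Fatou's lemma, it suffices to show that

$$
\limsup\mathbb E\,\phi(rf+Z)\le\Phi(b-\Delta_p(f)).\tag{14}
$$

If $v(f)=0$, apply (12) to $X=rf+Z$. Here $\log B(X)=r^2/2+r\xi$, so the limit superior is at most $\Phi(b+\delta)$ for every $\delta>0$.

Suppose now that $v(f)>0$ and $X_j=rf+Z$. Fix $z<\Delta_p(f)-b$, and put $M_k=\sigma_k^{1/p}$ and $\gamma=2(K/a)^{1/4}$. The following two events have probability tending to one, uniformly in $j$.

1. For every $k$, the remainder in Lemma 1 satisfies $2|\zeta_k|\le\gamma\sqrt{a\,\mathrm{pen}(M_k)}$. By Chebyshev's inequality, this fails with probability at most $2\sqrt{K/a}$.
2. For every $k$, more than $RJ\varepsilon$ null units $j'\ne j$ satisfy $S_{M_k}(X_{j'})>Q(M_k)$. By Lemma 3, each count is binomial with mean at least $J\varepsilon e^{ca}/2$. The event therefore fails with probability $O(Ke^{-ca})$.

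Assume both events hold and $\xi\le z$. Since $2\log K\le\gamma a$ for large $J$, Lemma 1 gives

$$
2\log\{KB_k(X_j)\}\le Q(M_k)-T(M_k)\quad\text{for every }k.
$$

Choose $k$ to maximize $w_kB_k(X_j)$. Each unit $j'$ counted for this $k$ in the second event satisfies

$$
\mathrm{BF}_{j'}\ge w_kB_k(X_{j'})>Kw_kB_k(X_j)\ge\mathrm{BF}_j.
$$

Discovering $j$ would therefore force $N>RJ\varepsilon$. Hence $\limsup\mathbb E\phi(rf+Z)\le\Pr(\xi>z)$. Letting $z\uparrow\Delta_p(f)-b$ proves (14).

(b) For each $m>0$, the fine grid contains scales with $M_k/a\to m$. By (10), Proposition 1 applies with $\Delta=\Delta_p$. Part (a) supplies the matching upper bound. ∎

### Proof of Theorem 2

Fix $f$ and a level $n$, and choose cell scales with $M_A/a\to m_A\in(0,\infty)$. Let $\Gamma$ be the covariance of the corresponding process before projection. Since $f\in\mathcal H$,

$$
\mathrm{pen}(rf,P\Gamma P)\le\mathrm{pen}(rf,\Gamma).
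$$

For the first term of the penalty this follows from (6). For the second it follows from the min–max principle and the monotonicity of $\psi$.

On a cell $A$, the operator $\Gamma$ has eigenvalue $\log J$ on constants and eigenvalue $M_A^2/\omega_i^2$ on the cosine of frequency $\omega_i=\pi i/|A|$. The constants contribute $O(\log\log J)=o(a)$ to the penalty.

For the cosines, use (9) with $p=1$, where $k_1(h)=e^{-|h|}/2\ge0$. By (3), $\limsup_{h\downarrow0}D_A(h)/h\le\mu_f(\bar A)$. Comparison with an integral, as in (8), gives $\sum_{i\ge1}\psi(M_A^2/\omega_i^2)\sim M_A|A|/2$. Therefore

$$
\limsup\frac{\mathrm{pen}(rf,\Gamma)}a\le\sum_A\left\{\frac{\mu_f(\bar A)}{4m_A}+\frac{m_A|A|}4\right\}.
$$

The infimum over the $m_A$ is $\frac12\int\sqrt{q_n}$, where $q_n=\mu_f(\bar A)/|A|$ on $A$.

By Lebesgue's differentiation theorem, $q_n\to q_f$ almost everywhere. Since $\int q_n\le2v(f)$, the functions $\sqrt{q_n}$ are uniformly integrable. Hence $\frac12\int\sqrt{q_n}\to\Delta_*(f)$. Each fixed level eventually belongs to the local family, so Proposition 1 applies with $\Delta=\Delta_*$. ∎

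### Proof of Theorem 3

By Fatou's lemma we may condition on $(g_0,\tau)$. Then $Pg$ is Gaussian with mean $Pg_0$ and some covariance $\Gamma$. Normalization makes $f$ non-Gaussian, so we compare $rf+Z$ with the Gaussian observations

$$
X^s=sPg+Z,\qquad s>0,
$$

all defined from the same $g$ and $Z$. Let $B^s$ be the marginal density of $X^s$ with respect to the law of $Z$, and put $\mathcal I(s)=\frac12\log\det(I+s^2\Gamma)$.

*Step 1: the log determinant.* We claim that

$$
\liminf_{s\to\infty}\mathcal I(s)/s\ge\tfrac12\int_0^1\tau.\tag{15}
$$

Take a finite partition of $[0,1]$ into intervals $A$, and let $\tau_A=\inf_A\tau$. Replacing $\tau$ by these values decreases the covariance operator of $g$. It decreases again if we subtract from the stochastic integral its linear interpolant at the partition points, because the remainder is independent of that interpolant.

The remainder consists of independent Brownian bridges, with eigenvalues $(\tau_A|A|/\pi i)^2$. Since $\prod_{i\ge1}\{1+x^2/(\pi i)^2\}=\sinh(x)/x$, their log determinant is $s\sum_A\tau_A|A|+O(\log s)$. By eigenvalue interlacing, projection by $P$ loses at most the $p$ largest terms, which total $O(\log s)$. Taking the supremum of the lower Riemann sums proves (15).

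*Step 2: the likelihood ratio.* Let $\lambda_i$ be the eigenvalues of $s^2\Gamma$. Comparing the marginal density of $X^s$ with its density given $g$ yields

$$
\log B^s(X^s)=\tfrac12s^2\|Pg\|^2+s\langle Pg,Z\rangle-\mathcal I(s)-\zeta_s,\tag{16}
$$

where

$$
\zeta_s=\frac12\sum_i\left\{\frac{(X^s-sPg_0)_i^2}{1+\lambda_i}-Z_i^2\right\}.
$$

Each summand is a difference of squares of standard normal variables with squared correlation $1-\rho_i$. Thus $\zeta_s$ has mean zero and variance $\sum\rho_i$. Since $\tau$ is bounded, $\lambda_i\le Cs^2/i^2$, and the variance is at most $Cs$. Moments of Gaussian quadratic forms are equivalent, so $\mathbb E\zeta_s^6\le Cs^3$.

Let $\mathcal S=\{k/a:k\in\mathbb Z,\ 1\le k\le a^2\log a\}$. For every $\delta>0$,

$$
\Pr\Big\{\max_{s\in\mathcal S}|\zeta_s|>\delta a\Big\}\le a^2\log a\cdot\frac{C(a\log a)^3}{(\delta a)^6}\to0.\tag{17}
$$

*Step 3: the normalization.* Let $\hat s$ be a point of $\mathcal S$ nearest to $r/\|Pg\|$. For almost every $g$, their distance is at most $1/a$ for large $J$. Given $g$, the means of $X^{\hat s}$ and $rf+Z$ then differ in norm by at most $\|Pg\|/a$, so the total variation distance between their laws tends to zero. Hence

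$$
\mathbb E\phi(rf+Z)=\mathbb E\phi(X^{\hat s})+o(1).
$$

Apply (12) to each $X^s$ and sum over $\mathcal S$:

$$
\mathbb E\phi(X^{\hat s})\le\Pr\{\log B^{\hat s}(X^{\hat s})>a^2/2-\delta a\}+2R|\mathcal S|e^{-\delta a}.
$$

The last term tends to zero. By (5) and (15)–(17),

$$
\log B^{\hat s}(X^{\hat s})\le a^2/2+a\{b+\langle f,Z\rangle-\Delta_*(f)+o_P(1)\}.
$$

Given $g$, the variable $\langle f,Z\rangle$ is standard normal. Therefore

$$
\limsup\mathbb E\phi(rf+Z)\le\mathbb E\,\Phi(b-\Delta_*(f)+\delta).
$$

Letting $\delta\downarrow0$ and applying the reduction completes the proof. ∎
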